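# On the choice of the loss for Empirical Bayes estimators: Maximum Marginal Likelihood vs the best weighted MSE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Marginal likelihood maximization is known to minimize, asymptotically, a weighted Mean Squared Error (MSE). We determine how much of this property survives when it is required uniformly in the true parameter. The setting is full rank linear regression with Gaussian noise of known variance and a prior covariance proportional to the identity. Inefficiency is the worst ratio between the MSE of the empirical Bayes estimator and that of the best fixed hyperparameter, the latter increased by the largest weighted least squares variance along one direction. Let $\kappa$ be the condition number of the Gram matrix. For large $\kappa$ and at least $\kappa^{9/4}+1$ parameters, we exhibit regressors for which *every* weight matrix gives an inefficiency of order at least $\kappa^{1/4}$. Conversely, for every regressor matrix an explicit weight gives order at most $\kappa^{1/4}$. In the worst case over regressors of all dimensions, the weight suggested by the asymptotic theory gives $\kappa/\log\kappa$, and the best preassigned function of the normalized Gram matrix gives $(\kappa/\log\kappa)^{1/3}$. These orders are exact up to absolute constants.

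## 1. INTRODUCTION

In Bayesian system identification the scale of the prior is usually tuned by maximizing the marginal likelihood [Pillonetto and De Nicolao, 2010]. The true system is not drawn from the prior, so one would like to know which frequentist criterion this tuning serves.

Aravkin et al. [2012] gave an answer for the model $y=G\theta+v$ with prior covariance $\lambda I$. Fix a nonzero true parameter and let the number of data grow. Then the marginal likelihood estimate of $\lambda$ has the same limit as the minimizer of the MSE weighted by $(G^\top G)^2$. Other powers of $G^\top G$ are examined in [Aravkin et al., 2013, Section 6.2.1], where the square is again singled out.

In this paper we ask how far that result can be strengthened. Is there a weight, possibly a different one for each $G$, under which marginal likelihood tuning is nearly optimal for all true parameters at once? In general there is not, and the unavoidable loss can be computed. The table gives the inefficiency, defined in (2) below, in the worst case over full rank matrices $G$ of all dimensions whose Gram matrix has a given large condition number $\kappa$.

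| Weight in the MSE | Order of the inefficiency |
|---|---|
| $(G^\top G)^2$, from the asymptotic theory | $\kappa/\log\kappa$ |
| $G^\top G$, output prediction | $\kappa^{1/2}$ |
| Best preassigned function of the normalized Gram matrix | $(\kappa/\log\kappa)^{1/3}$ |
| Best matrix, chosen with knowledge of $G$ | $\kappa^{1/4}$ |

The last line is the main result. The third line is attained by a power of $G^\top G$ whose exponent tends to $4/3$.

Later work in system identification has studied the robustness of the marginal likelihood [Pillonetto and Chiuso, 2015], its failure to reach the optimal limiting hyperparameter for the parameter and output MSE [Mu et al., 2018], and the second order term of the resulting MSE [Ju et al., 2025, 2026]. For spline smoothers, its suboptimality in prediction goes back to Wahba [1985]; see also [Efron, 2001, Kou, 2004, Sniekers and van der Vaart, 2015]. Closest to our lower bound is [Lukas, 1995], which proves asymptotic suboptimality for smooth solutions in a class of stronger norms as well.

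The undersmoothing found by Wahba is one ingredient of our construction. In those papers, however, the loss is fixed or belongs to a prescribed scale, which leaves open that another loss is the right one. To our knowledge, neither a lower bound covering all quadratic losses nor a matching upper bound was available.

Section 2 defines the estimators and controls the noise in the likelihood equation. Section 3 proves the lower bound, and Section 4 constructs a weight that attains it. Section 5 compares preassigned weights. Section 6 returns to growing data sets, and Section 7 concludes.

## 2. EMPIRICAL BAYES ESTIMATORS AND THEIR INEFFICIENCY

Consider the model

$$y=G\theta+v,\qquad G\in\mathbb R^{n\times m},\qquad v\sim N(0,\sigma^2I_n),\tag{1}$$

where $G$ is deterministic of rank $m$ and $\sigma^2>0$ is known. Put $\Sigma_y(\lambda)=\lambda GG^\top+\sigma^2I$. The prior $\theta\sim N(0,\lambda I_m)$ gives the estimator $\hat\theta(\lambda)=\lambda G^\top\Sigma_y(\lambda)^{-1}y$. The marginal likelihood estimate $\hat\lambda$ is the smallest global minimizer over $\lambda\ge0$ of

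$$\log\det\Sigma_y(\lambda)+y^\top\Sigma_y(\lambda)^{-1}y .$$

Let $\bar\theta$ be the true parameter. Expectations are over the noise only. A *weight* is a nonzero matrix $Q\succeq0$, which may depend on $G$ and $\sigma$ but not on $\bar\theta$ or $y$. Writing $\|z\|_Q^2=z^\top Qz$, define

$$MSE_Q(\lambda)=\mathbb E\|\hat\theta(\lambda)-\bar\theta\|_Q^2,\qquad R_Q=\mathbb E\|\hat\theta(\hat\lambda)-\bar\theta\|_Q^2 .$$

The weights $I$, $G^\top G$ and $(G^\top G)^2$ give the three criteria of [Aravkin et al., 2012], up to scaling and terms free of $\lambda$. The *inefficiency* of marginal likelihood tuning is

$$\mathcal I(G,Q)=\sup_{\bar\theta\in\mathbb R^m}\ \frac{R_Q}{\inf_{\lambda\ge0}MSE_Q(\lambda)+\nu_Q},\qquad \nu_Q=\sigma^2\big\|Q^{1/2}(G^\top G)^{-1}Q^{1/2}\big\| ,\tag{2}$$

where the matrix norm is the spectral norm.

An additive term is needed because the infimum vanishes at $\bar\theta=0$. The term $\nu_Q$ is the largest contribution of a single direction to the weighted MSE of least squares. For $Q=G^\top G$ it equals $\sigma^2$, the usual remainder in oracle inequalities. With that weight, tuning by Mallows' $C_p$ keeps the ratio in (2) below an absolute constant [Kneip, 1994]. We use this fact only for comparison.

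We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$, and $a\asymp b$ if also $b\lesssim a$. The symbol $\kappa_0$ denotes a sufficiently large absolute constant.

Let $H=G^\top G/\|G\|^2$ have eigenvalues $1/w_k$, where

$$1=w_1\le\dots\le w_m=\kappa ,$$

and put $\ell=\log(2+\kappa)$. Work in an orthonormal eigenbasis of $H$, measuring $\theta$ in units of $\sigma/\|G\|$ and $\lambda$ in units of $\sigma^2/\|G\|^2$. This leaves (2) unchanged.

Call $\eta$ the true parameter in these coordinates. The least squares estimate has entries $x_k=\eta_k+\sqrt{w_k}\,\xi_k$, with $\xi_k$ independent $N(0,1)$, and $\hat\lambda$ minimizes

$$L(\lambda)=\sum_{k=1}^m\Big[\log(\lambda+w_k)+\frac{x_k^2}{\lambda+w_k}\Big].$$

With $W=\mathrm{diag}(w_k)$ and $C=W^{1/2}QW^{1/2}$ we have $\nu_Q=\|C\|$ and

$$\|\hat\theta(\lambda)-\bar\theta\|_Q^2=e(\lambda)^\top Ce(\lambda),\qquad e_k(\lambda)=\frac{\lambda\xi_k-\sqrt{w_k}\,\eta_k}{\lambda+w_k}.\tag{3}$$

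Finally, for $r\ge0$ define

$$T(r)=\sum_k\frac1{(r+w_k)^2},\qquad N(r)=r^2T(r),\qquad S(r)=\sum_k\frac{\eta_k^2}{(r+w_k)^2}.$$

The next lemma uses a standard device: the supremum of a process is controlled by the length of a curve on the sphere, an idea that goes back to [Hotelling, 1939].

**Lemma 1.** Let $\mathbb E[\epsilon_j\epsilon_k]=\delta_{jk}$ and $\alpha\in\mathbb R^m$. There is a random variable $U_\alpha\ge0$ with $\mathbb EU_\alpha\le1+2\log\kappa$ such that

$$\Big(\sum_k\frac{\alpha_k\epsilon_k}{(r+w_k)^2}\Big)^2\le U_\alpha\sum_k\frac{\alpha_k^2}{(r+w_k)^4}\qquad\text{for all }r\ge0 .$$

**Proof.** Assume $\alpha\ne0$, and let $a(r)$ be the unit vector along $(\alpha_k(r+w_k)^{-2})_k$. With $g_k=2/(r+w_k)$,

$$a_k'=-a_k\Big(g_k-\sum_ja_j^2g_j\Big).$$

Thus $\|a'\|$ is the standard deviation of the $g_k$ under the probabilities $a_k^2$. It is at most half their range, which is $(r+1)^{-1}-(r+\kappa)^{-1}$. Hence $\int_0^\infty\|a'\|\,dr\le\log\kappa$.

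Put $\zeta(r)=a(r)^\top\epsilon$ and $U_\alpha=\zeta(0)^2+2\int_0^\infty|\zeta\zeta'|\,dr$. Then $\zeta(r)^2\le U_\alpha$ for all $r$. Moreover $\mathbb E\zeta(0)^2=1$, and $\mathbb E|\zeta\zeta'|\le\|a'\|$ by the Cauchy–Schwarz inequality. ■

**Proposition 2.** For each $\eta$ there is a random variable $U\ge0$ with $\mathbb EU\le3+6\log\kappa$ such that, for all $r\ge0$,

$$N(r)\le2rL'(r)+3rS(r)+2U,\tag{4}$$

$$S(r)\le-2L'(r)+3(1+r)T(r)+\frac{2U}{1+r}.\tag{5}$$

In particular,

$$N(\hat\lambda)\le3\hat\lambda S(\hat\lambda)+2U.\tag{6}$$

**Proof.** Differentiation gives $L'=rT-S-Z$, where

$$Z(r)=\sum_k\frac{w_k(\xi_k^2-1)+2\sqrt{w_k}\,\eta_k\xi_k}{(r+w_k)^2}.$$

Apply Lemma 1 to the two parts of $Z$, with $\epsilon_k=(\xi_k^2-1)/\sqrt2$ and with $\epsilon_k=\xi_k$. Call the resulting variables $U_1,U_2$ and put $U=U_1+2U_2$. Since $w_k/(r+w_k)^2\le1/(1+r)$, for every $0<u\le1+r$ we get

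$$|Z|\le\sqrt{2U_1T}+2\sqrt{\frac{U_2S}{1+r}}\le\frac{uT}2+\frac S2+\frac Uu .$$

The choice $u=r$ gives (4), which is trivial at $r=0$. The choice $u=1+r$ gives (5). Finally, $\hat\lambda L'(\hat\lambda)=0$ gives (6). ■

*Remark 3.* A prior covariance $\lambda P$ with fixed $P\succ0$ is covered by replacing $G$ with $GP^{1/2}$ and $Q$ with $P^{1/2}QP^{1/2}$. Then $\kappa$ is the condition number of $P^{1/2}G^\top GP^{1/2}$.

## 3. A LOWER BOUND FOR EVERY WEIGHTED MEAN SQUARED ERROR

We take one well excited direction and $M=m-1$ poorly excited ones.

Informally, the obstruction is the following. If only $\eta_1$ is nonzero and $1\ll\lambda\ll\kappa$, the noise-free likelihood equation $\lambda T=S$ reads $M\lambda/\kappa^2\approx\eta_1^2/\lambda^2$. Its solution grows like $|\eta_1|^{2/3}$. The value that balances bias and variance grows like $|\eta_1|^{1/2}$, and the weight changes only the constant in front. So no weight can suit both a weak and a strong signal.

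**Theorem 4.** Suppose that $\kappa\ge\kappa_0$, that $m-1\ge\kappa^{9/4}$, and that $w_k\ge\kappa/2$ for all $k\ge2$. Then every nonzero $Q\succeq0$ satisfies

$$\mathcal I(G,Q)\gtrsim\kappa^{1/4}.$$

**Proof.** Put $\rho=\kappa^{1/4}$, $\mathcal I=\mathcal I(G,Q)$, $c_1=C_{11}$ and $\tau=\sum_{k\ge2}C_{kk}$. We may assume $\mathcal I\le\rho$.

*Step 1: the additive term.* We claim that

$$\|C\|\lesssim c_1+\rho\tau/M.\tag{7}$$

Let $p$ be a unit eigenvector for the largest eigenvalue of $C$, so that $C\succeq\|C\|pp^\top$. If $p_1^2\ge1/2$, then $\|C\|\le2c_1$ and (7) holds.

Otherwise take $\eta_1=0$ and $\eta_k=\sqrt{Mw_k}\,p_k$ for $k\ge2$. Then $\mathbb E\|x\|^2\le2\kappa m$. If $\hat\lambda\ge\kappa$, the equation $L'(\hat\lambda)=0$ gives $m/(2\hat\lambda)\le\|x\|^2/\hat\lambda^2$. By Markov's inequality, therefore, $\hat\lambda\le16\kappa$ with probability at least $3/4$. By (3),

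$$p^\top e(\hat\lambda)=\sum_k\frac{\hat\lambda}{\hat\lambda+w_k}\,p_k\xi_k-\sqrt M\sum_{k\ge2}\frac{w_k}{\hat\lambda+w_k}\,p_k^2 .$$

When $\hat\lambda\le16\kappa$, the second sum is at least $1/66$. The factors $\hat\lambda/(\hat\lambda+w_k)$ lie in $[0,1]$ and are nonincreasing in $k$. Summation by parts thus bounds the first sum in modulus by $\max_j|\sum_{k\le j}p_k\xi_k|$. By Kolmogorov's maximal inequality, this maximum is at most $2$ with probability at least $3/4$.

So $|p^\top e(\hat\lambda)|\ge\sqrt M/66-2$ with probability at least $1/2$. Since $M$ is large, $R_Q\gtrsim M\|C\|$. The denominator in (2) is at most $2\,\mathrm{tr}\,C$, because $MSE_Q(\lambda)\to\mathrm{tr}\,C$ as $\lambda\to\infty$. Hence $M\|C\|\lesssim\rho(c_1+\tau)$, which implies (7).

*Step 2: signals with one nonzero entry.* If $\eta_k=0$, changing the sign of $\xi_k$ changes the sign of $e_k$ and leaves $\hat\lambda$ and the other errors unchanged. If $\eta$ has only one nonzero entry, all cross terms in (3) therefore have mean zero, and

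$$R_Q=\sum_kC_{kk}\,\mathbb E\,e_k(\hat\lambda)^2.\tag{8}$$

The same identity holds for a fixed hyperparameter $t$.

From now on let $\eta=(\eta_1,0,\dots,0)$ with $\eta_1>0$. For $t>0$,

$$MSE_Q(t)\le c_1+\frac{c_1\eta_1^2}{t^2}+\frac{4\tau t^2}{\kappa^2},$$

and so

$$\inf_tMSE_Q(t)\le c_1+\frac{4\eta_1\sqrt{c_1\tau}}\kappa.\tag{9}$$

Together with (7), this gives

$$R_Q\lesssim\mathcal I\,\Big[c_1+\frac{\eta_1\sqrt{c_1\tau}}\kappa+\frac{\rho\tau}M\Big].\tag{10}$$

*Step 3: a strong signal.* Take $\eta_1^2=16M\kappa$. On the event $\xi_1\ge0$, for $0\le r\le\kappa$,

$$(1+r)^2L'(r)\le(1+r)+\frac{2M(1+r)^2}\kappa-x_1^2\le2\kappa+8M\kappa-16M\kappa<0 .$$

On this event $\hat\lambda\ge\kappa$, so $e_k(\hat\lambda)^2\ge\xi_k^2/4$ for $k\ge2$. By independence and (8),

$$R_Q\ge\tau/8.\tag{11}$$

Suppose that $c_1M\le\rho^2\tau$. Then $\tau>0$, and the bracket in (10) is at most

$$\tau\big(\rho^2/M+4/\rho+\rho/M\big)\le6\tau/\rho .$$

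Hence $\mathcal I\gtrsim\rho$.

*Step 4: a weak signal.* Suppose instead that $c_1M>\rho^2\tau$. Take $\eta_1^2=K:=M/\kappa^2$, and note that $K\ge\rho$. Since $rS(r)\le K/4$ for all $r$, (6) gives

$$\frac{M\hat\lambda^2}{(\hat\lambda+\kappa)^2}\le\frac{3K}4+2U .$$

For $\kappa\ge\kappa_0$ we have $K\ge32\,\mathbb EU$, so $U\le K/8$ with probability at least $3/4$. On that event $\hat\lambda/(\hat\lambda+\kappa)\le1/\kappa$, whence $\hat\lambda\le2$.

With probability at least $1/4$ we have both $\hat\lambda\le2$ and $\xi_1\le0$, and then $|e_1(\hat\lambda)|\ge\eta_1/3$. By (8), $R_Q\ge c_1K/36$. The bracket in (10) is now at most

$$c_1\big(1+K/\rho+1/\rho\big)\le3c_1K/\rho .$$

Again $\mathcal I\gtrsim\rho$. ■

*Remark 5.* The dimension must grow polynomially with $\kappa$ in any such example. Let $D=\sum_kx_k^2/(\hat\lambda+w_k)$. The inequality $L(\hat\lambda)\le L(2\hat\lambda+\kappa)$ gives $D\le D/2+m\ell$. Since $\|e(\hat\lambda)-\xi\|^2\le D$, it follows that $\mathcal I(G,G^\top G)\le6m\ell$ for every $G$. We do not claim that the exponent $9/4$ is the smallest possible.

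## 4. A WEIGHT THAT ATTAINS THE LOWER BOUND

We now consider weights for which $C=\mathrm{diag}(c(w_k))$. Call $c:[1,\kappa]\to(0,\infty)$ a *profile* if $1\le c(1)\le2$, $c$ is nonincreasing, and $b(w):=wc(w)$ is nondecreasing. Extend $c$ by $c(1)$ on $[0,1]$ and by $c(\kappa)$ on $[\kappa,\infty)$. Both monotonicity properties persist, and $c$ is continuous.

For such a weight $\nu_Q=c(1)\ge1$ and $MSE_Q=V+B$, where

$$V(r)=\sum_k\frac{c(w_k)\,r^2}{(r+w_k)^2},\qquad B(r)=\sum_k\frac{b(w_k)\,\eta_k^2}{(r+w_k)^2}.$$

The variance $V$ is nondecreasing and satisfies $V\le2N$.

We first bound the bias at $\hat\lambda$. This step uses that $\hat\lambda$ is a global minimizer of $L$.

**Proposition 6.** Let $c$ be a profile, and let $\rho\ge\kappa^{1/4}$ satisfy $c(\kappa)\ge1/(2\rho^2)$. Then, for every $\eta$ and $t>0$,

$$R_Q\lesssim\mathbb E\,V(\hat\lambda)+\rho\,MSE_Q(t)+\ell^2 .$$

**Proof.** Apply Lemma 1 with $\alpha_k=c(w_k)$ and $\epsilon_k=(\xi_k^2-1)/\sqrt2$, and call the resulting variable $U_3$. Since $c\le2$, for all $r$,

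$$\sum_k\frac{c(w_k)r^2\xi_k^2}{(r+w_k)^2}\le V(r)+2\sqrt{U_3V(r)}\le2V(r)+U_3 .$$

By (3), the loss at $\hat\lambda$ is at most $4V(\hat\lambda)+2B(\hat\lambda)+2U_3$. Both $U$ and $U_3$ have mean $\lesssim\ell$, and $\ell\lesssim\rho$. So it suffices to prove

$$B(\hat\lambda)\lesssim(\rho+\ell)\,MSE_Q(t)+\ell U.\tag{12}$$

Write $\lambda=\hat\lambda$ and let

$$J=\{k:\ t+w_k>2\sqrt\rho\,(\lambda+w_k)\}.$$

The indices outside $J$ contribute at most $4\rho B(t)$ to $B(\lambda)$. If $J$ is not empty, put $z=\max_{k\in J}(2\lambda+w_k)$. Then

$$1\le z\le t/\sqrt\rho,\qquad\int_\lambda^z\frac{dr}{1+r}\le\ell .$$

For $k\in J$, restricting the integral to $[\lambda,2\lambda+w_k]$ gives

$$\int_\lambda^z\frac{c(r)\,dr}{(r+w_k)^2}\ge\frac{c(2\lambda+w_k)}{2(\lambda+w_k)}\ge\frac{b(w_k)}{4(\lambda+w_k)^2}.$$

Hence $J$ contributes at most $4\int_\lambda^zcS\,dr$ to $B(\lambda)$.

Since $\lambda$ minimizes $L$ and $c$ is nonincreasing,

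$$\int_\lambda^zcL'\,dr=c(z)[L(z)-L(\lambda)]+\int_\lambda^z[L(r)-L(\lambda)]\,d(-c)(r)\ge0 .$$

Multiplying (5) by $c$ and integrating, we obtain

$$\int_\lambda^zcS\,dr\le3\sum_{k=1}^mI_k+4\ell U,\qquad I_k=\int_\lambda^z\frac{(1+r)c(r)}{(r+w_k)^2}\,dr .$$

Let $V_k(t)$ be the $k$-th term of $V(t)$. If $w_k\le t$, we use

$$(1+r)c(r)\le2b(\max\{1,r\})\le2b(r+w_k)\le2(r+w_k)c(w_k)$$

to get $I_k\le2\ell c(w_k)\le8\ell V_k(t)$. If $w_k>t$, then

$$I_k\le\frac{4z^2}{w_k^2}\le\frac{16t^2}{\rho(t+w_k)^2}\le32\rho V_k(t),$$

where the last step uses $c(\kappa)\ge1/(2\rho^2)$. Summing over $k$ proves (12). ■

Next we bound the variance. By (6), a large $\hat\lambda$ must be supported by signal, and this signal produces bias at every smaller hyperparameter.

**Proposition 7.** Let $c$ be a profile and $\rho\ge1$. Suppose that

$$V(\lambda)\lesssim\rho\Big[V(t)+\frac{\lambda N(\lambda)}{t^2}\Big]\qquad\text{whenever }0<t<\lambda.\tag{13}$$

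Then, for every $\eta$, every $t>0$ and every noise realization, at least one of the following holds:

$$V(\hat\lambda)\lesssim\rho\,MSE_Q(t)+U,\tag{14}$$

$$c(\hat\lambda)N(\hat\lambda)\le24B(t).\tag{15}$$

Condition (13) is satisfied if $b(\kappa)\le2\rho^2$.

**Proof.** Write $\lambda=\hat\lambda$. If $\lambda\le t$ or $N(\lambda)\le4U$, then (14) holds. Otherwise (6) gives $\lambda S(\lambda)\ge N(\lambda)/6$. For $w\ge1$,

$$b(w)\frac{(\lambda+w)^2}{(t+w)^2}\ge\begin{cases}b(\lambda),&w\ge\lambda,\\ c(w)\lambda^2/(4w)\ge b(\lambda)/4,&t\le w\le\lambda,\\ \lambda^2/(4t^2),&w\le t.\end{cases}$$

Comparing $B(t)$ with $S(\lambda)$ term by term, we find

$$B(t)\ge\frac{N(\lambda)}{24}\min\Big\{c(\lambda),\frac\lambda{t^2}\Big\}.$$

If the minimum is $c(\lambda)$, this is (15). Otherwise (13) gives (14).

For the last assertion, take any $0<t<\lambda$. With $w=w_k$, the $k$-th terms of $V(\lambda)$ and of the bracket in (13) are

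$$X=\frac{c(w)\lambda^2}{(\lambda+w)^2},\qquad Y=\frac{c(w)t^2}{(t+w)^2}+\frac{\lambda^3}{t^2(\lambda+w)^2}.$$

If $w\le t$, then $X\le4Y$. If $w>t$, the arithmetic–geometric mean inequality gives $Y\ge\sqrt{c(w)}\,\lambda^{3/2}/[w(\lambda+w)]$, so

$$\frac XY\le\frac{w\sqrt{c(w)\lambda}}{\lambda+w}\le\frac{\sqrt{b(w)}}2\le\rho .$$

Summing over $k$ gives (13). ■

The weight that attains the lower bound is that of [Aravkin et al., 2012] plus a correction:

$$Q_G=\begin{cases}H^2+\kappa^{-1/4}H,&m\le\sqrt\kappa\ \mathrm{tr}\,H,\\[2pt] H^2+\kappa^{-1/4}H^2\,(H+\kappa^{-3/4}I)^{-1},&m>\sqrt\kappa\ \mathrm{tr}\,H.\end{cases}\tag{16}$$

**Theorem 8.** For every $G$ of full column rank and every $\bar\theta$, the weight $Q=Q_G$ satisfies

$$R_Q\lesssim\kappa^{1/4}\inf_{\lambda\ge0}MSE_Q(\lambda)+\log^2(2+\kappa)\,\nu_Q .$$

In particular, $\mathcal I(G,Q_G)\lesssim\kappa^{1/4}$.

**Proof.** Put $\rho=\kappa^{1/4}$ and $h=\mathrm{tr}\,H=\sum_k1/w_k$. The two cases of (16) correspond to the profiles

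$$c(w)=\frac1w+\frac1\rho\qquad\text{and}\qquad c(w)=\frac1w+\frac{\rho^2}{\rho^3+w}.$$

Both satisfy $c(\kappa)\ge1/(2\rho^2)$. We shall verify (13) and

$$V(\lambda)\lesssim\rho\,c(\lambda)N(\lambda)\qquad\text{for all }\lambda\ge0.\tag{17}$$

Under (17), alternative (15) implies (14), so (14) always holds. Taking expectations, applying Proposition 6 and minimizing over $t$ then proves the inequality. The bound on $\mathcal I$ follows because $\ell^2\lesssim\rho$.

*First case: $m\le\rho^2h$.* Since $c\ge1/\rho$ and $V\le2N$, (17) holds.

Write $V=V_0+N/\rho$, where $V_0$ is the variance for the profile $1/w$. By the last assertion of Proposition 7, $V_0$ satisfies (13). It remains to bound $N(\lambda)/\rho$ for $0<t<\lambda$.

If $t<2\rho^2$, then $\lambda/t^2>1/(2\rho^2)$, and so

$$N(\lambda)/\rho\le2\rho\,\lambda N(\lambda)/t^2 .$$

If $t\ge2\rho^2$, then $\sum_{w_k>t}1/w_k\le m/t\le h/2$. The indices with $w_k\le t$ therefore give $V(t)\ge h/8$, and

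$$N(\lambda)/\rho\le m/\rho\le\rho h\le8\rho V(t).$$

This proves (13).

*Second case: $m>\rho^2h$.* Here $b(\kappa)\le1+\rho^2\le2\rho^2$, so (13) holds.

For $\lambda\le\rho^3$ we have $c(\lambda)\ge1/(2\rho)$, which gives (17). For $\lambda>\rho^3$ we use

$$V(\lambda)\le h+N(\lambda)/\rho\le h+2\rho\,c(\lambda)N(\lambda).$$

With $u=\min\{\lambda,\kappa\}\ge\rho^3$,

$$c(\lambda)N(\lambda)\ge c(u)N(u)\ge\frac{\rho^2}{2u}\cdot\frac{mu^2}{4\kappa^2}\ge\frac m{8\rho^3}\ge\frac h{8\rho}.$$

This proves (17). ■

Theorems 4 and 8 together give, for $\kappa\ge\kappa_0$,

$$\sup_G\ \inf_Q\ \mathcal I(G,Q)\asymp\kappa^{1/4}.\tag{18}$$

The supremum is over full rank matrices of all dimensions whose Gram matrix has condition number $\kappa$.

## 5. COMPARISON BETWEEN PREASSIGNED WEIGHTS

Besides $\kappa$, the function of $H$ used in (16) depends on one binary piece of information about the spectrum. We now show that some such information is necessary, and we evaluate the classical weights.

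For a function $q:[1/\kappa,1]\to(0,\infty)$, let

$$\mathcal I_\kappa(q)=\sup_G\ \mathcal I(G,q(H)),$$

with the supremum as in (18). The function $q_s(u)=u^s$ corresponds to the weight $(G^\top G)^s$.

**Theorem 9.** Let $\kappa\ge\kappa_0$. Uniformly for $1\le s\le2$,

$$\mathcal I_\kappa(q_s)\asymp\kappa^{1-s/2}+\frac{\kappa^{s-1}}{\log\kappa}.\tag{19}$$

Moreover,

$$\inf_q\mathcal I_\kappa(q)\asymp\Big(\frac\kappa{\log\kappa}\Big)^{1/3},$$

and this order is attained by $q_s$ with $s=\frac43+\frac{2\log\log\kappa}{3\log\kappa}$.

**Proof.** *Lower bounds.* Normalize $q(1)=1$ and put $\delta=\kappa q(1/\kappa)$. We use two designs with $m=M+1$ and all $w_k\in\{1,\kappa\}$. In both, $C$ is diagonal, with entry $1$ where $w_k=1$ and entry $\delta$ where $w_k=\kappa$. Thus $\nu_Q=\max\{1,\delta\}$ does not depend on $M$.

First take $w=(1,\kappa,\dots,\kappa)$ and the strong signal from the proof of Theorem 4. By (11) and (9),

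$$R_Q\ge M\delta/8,\qquad\inf_tMSE_Q(t)\le1+16M\sqrt{\delta/\kappa}.$$

Letting $M\to\infty$ gives $\mathcal I_\kappa(q)\ge\sqrt{\kappa\delta}/128$.

Next take $w=(1,\dots,1,\kappa)$, and let the only nonzero entry of $\eta$ be $\eta_m=\sqrt{12M\kappa\log(1+\kappa)}$. On the event $\xi_m\ge0$, for $0\le r\le1$,

$$L(r)-L(\kappa)\ge x_m^2\Big(\frac1{1+\kappa}-\frac1{2\kappa}\Big)-(M+1)\log(1+\kappa)>0,$$

because the difference in parentheses is at least $1/(4\kappa)$. On this event $\hat\lambda>1$, and (8) gives $R_Q\ge M/8$. Since $MSE_Q(0)=12M\delta\log(1+\kappa)$, letting $M\to\infty$ gives $\mathcal I_\kappa(q)\ge1/[96\,\delta\log(1+\kappa)]$.

Combining the two designs,

$$\mathcal I_\kappa(q)\gtrsim\sqrt{\kappa\delta}+\frac1{\delta\log\kappa}\ge\Big(\frac\kappa{\log\kappa}\Big)^{1/3},\tag{20}$$

where the last step uses $X+Y\ge X^{2/3}Y^{1/3}$. For $q_s$ we have $\delta=\kappa^{1-s}$, which gives the lower bound in (19).

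*Upper bounds.* Put $\gamma=s-1$, so that the profile is $c(w)=w^{-\gamma}$. Let

$$\rho=\kappa^{(1-\gamma)/2}+\kappa^\gamma/\log\kappa,\qquad w_*=\log^3\kappa .$$

We take $\kappa_0$ so large that $1\le w_*\le\kappa^{1/4}$. The second inequality in (20) then gives $\rho\ge\kappa^{1/4}$. We also have $\rho^2\ge\kappa^\gamma$, from the first term of $\rho$ if $\gamma\le1/2$ and from the second otherwise. Finally, $b(\kappa)=\kappa^{1-\gamma}\le\rho^2$.

Thus Propositions 6 and 7 apply, and it suffices to derive (14) from (15). Write $\lambda=\hat\lambda$ and assume (15). Then

$$V(\lambda)\le N(\lambda)\le24B(t)/c(\lambda)\le24\kappa^\gamma B(t).\tag{21}$$

If $\gamma\le1/3$, then $\kappa^\gamma\le\rho$ and we are done. Let $\gamma>1/3$, so that $w_*^\gamma\ge\log\kappa$. If $\lambda\le\kappa/w_*$, then $1/c(\lambda)\le\rho$ and (21) again suffices. So assume $\lambda>\kappa/w_*$.

The indices with $w_k>w_*$ contribute to $V(\lambda)$ at most $N(\lambda)/\log\kappa\le24\rho B(t)$. The others contribute at most

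$$F=\sum_{w_k\le w_*}c(w_k).$$

If $t\ge w_*$, then $F\le4V(t)$ and (14) follows.

It remains to treat $t<w_*$. Put $r_0=\sqrt\kappa$ and $\Lambda=\log(\lambda/r_0)\ge\frac14\log\kappa$. On $[r_0,\lambda]$ we have $N(r)\ge F/4$. Divide (4) by $r$, integrate over this interval and use $L(\lambda)\le L(r_0)$. This gives

$$\frac{\Lambda F}4\le3\sum_k\frac{\eta_k^2}{r_0+w_k}+2U\Lambda .$$

Since $t^2\le r_0$, we have $(t+w_k)^2\le2w_k(r_0+w_k)$, so the sum is at most $2\kappa^\gamma B(t)$. Therefore $F\le96\rho B(t)+8U$, which proves (14) and hence (19).

For the stated value of $s$, both terms of (19) equal $(\kappa/\log\kappa)^{1/3}$. ■

Taking $s=2$ and $s=1$ in (19) gives the first two lines of the table in Section 1. For large $\kappa$, the weight that matches the marginal likelihood in the limit is thus worse, in the uniform sense, than the plain output MSE.

## 6. AN EXAMPLE WITH GROWING DATA SETS

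The inefficiency depends on $G$ only through $H$. Collecting more data with the same input therefore does not remove the obstruction.

**Corollary 10.** Let the regressors $G_n$ be independent of the noise, with $G_n^\top G_n/n\to\Psi\succ0$ almost surely. Let $\psi_1\ge\dots\ge\psi_m$ be the eigenvalues of $\Psi$, and put $\kappa=\psi_1/\psi_m$. Suppose that

$$\kappa>\kappa_0,\qquad\psi_2<2\psi_m,\qquad m-1>\kappa^{9/4}.$$

Then almost surely, for all large $n$, with expectations conditional on $G_n$,

$$\inf_Q\mathcal I(G_n,Q)\asymp\kappa^{1/4}.$$

**Proof.** Eigenvalues are continuous and the three inequalities are strict. So $G_n$ eventually satisfies the assumptions of Theorem 4, with a condition number tending to $\kappa$. Theorem 8 gives the upper bound. ■

As an example, consider an FIR model of length $m$ whose input is unit variance Gaussian white noise plus an offset $\mu$. Then $\Psi=I+\mu^2\mathbf 1\mathbf 1^\top$, so $\psi_2=\psi_m=1$ and $\kappa=1+m\mu^2$. For large $m$, the small offset given by $\mu^2=\frac12m^{-5/9}$ already makes the inefficiency at least of order $m^{1/9}$ under every weight.

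This does not contradict [Aravkin et al., 2012, Theorem 6], where $\bar\theta$ is fixed as $n$ grows. For fixed $m$ and $\Psi$, the parameters used in Theorem 4 have size proportional to $n^{-1/2}$. This is the range in which regularization changes the MSE at first order.

## 7. CONCLUSIONS

For a single scale hyperparameter, full rank regressors and known noise variance, we have determined how well marginal likelihood maximization can be described as minimization of a weighted MSE, uniformly in the true parameter. In the worst case over regressors, the best weight leaves an inefficiency of exact order $\kappa^{1/4}$, and the weight from the asymptotic theory leaves $\kappa/\log\kappa$.

We have not optimized the absolute constants, and the value of $\kappa_0$ given by the proofs is large. The joint dependence on $m$ and $\kappa$ for $m$ below $\kappa^{9/4}$ remains open, as does the case in which the shape of the kernel is also estimated.
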